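\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\begin{document}
\title{Exact Convergence and a Sharp Residual Threshold for a Cooperative Diffusion Gauss-Newton Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a network can solve a nonlinear least squares (NLLS) problem by Gauss-Newton (GN) steps when each node talks to its neighbors once per iteration. The diffusion GN strategy of Wu, Xiong and Tan was reported to converge under conditions on the initial guess, the step size and the density of the network. We first observe that it is biased in general when the residual is nonzero. We then analyze a projected strategy in which the nodes diffuse their GN models instead of their estimates. It converges linearly to the exact solution on every connected undirected network and for every step size in $(0,1]$, under an explicit condition that involves neither the graph nor local observability. For the unit step we obtain, on each network, a necessary and sufficient condition: local geometric convergence holds for all problems with given normalized residuals $\kappa_k$ if and only if $2C(I+C)^{-1}\mathrm{diag}\{\kappa_k\}$ has spectral radius below one, where $C$ is the aggregate matrix. The worst-case rate is found exactly when the residual is the bottleneck, and within a factor of two in the iteration count otherwise. Finally, a version without tuning parameters converges from every initial guess from which the centralized GN method converges.
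\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{auss}-Newton iterations are a standard tool for NLLS problems, because they supply curvature information from first derivatives alone \cite{Bjorck}. In sensor networks \cite{Zhao} and in power system state estimation \cite{LiScaglione,Minot}, the residuals are held by different nodes, and no single node can form the normal equations. A distributed GN method should reach the centralized solution with little communication per step, even if the measurements in a neighborhood do not determine the unknown parameter.

Two convergence analyses of distributed GN are closest to ours. Li and Scaglione \cite{LiScaglione} insert a growing number of gossip exchanges between projected GN updates. They prove convergence to a ball around the solution, whose radius depends on the gossip accuracy. Wu, Xiong and Tan \cite{Wu} use no inner loop. They state that their aggregate-then-update (ATU) strategy converges to the minimizer if the initial guess is good, the step size lies in a certain window, and any two neighborhoods overlap heavily.

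More is known for convex costs. Newton-Raphson consensus \cite{NRC} and Network-GIANT \cite{GIANT} converge exactly when the step size is small enough for the given network. The methods of \cite{Daneshmand,Liu,Hu} use several consensus rounds per step. For example, the unit-step theorem of \cite{Liu} requires more than $4\log(4\chi)/\log(1/\lambda)$ rounds, where $\chi$ is the condition number and $\lambda$ is the mixing rate. Among first-order methods, \cite{NIDS} gives network-independent step sizes, and \cite{Tian} gives exact worst-case rates for gradient tracking. These results do not cover GN. The NLLS cost is nonconvex, and at a nonzero residual the GN matrix differs from the Hessian, so a node's error feeds back into the network at first order.

Our aim is to determine exactly when this feedback is stable. ATU cannot converge to the minimizer in general (Proposition 1), so the recursion has to be changed. For the modified strategy we prove the following.
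\begin{itemize}
\item It converges exactly and linearly, with one exchange per iteration and any step size in $(0,1]$ (Theorem 1). There is a convergence region that is the same for all connected networks (Corollary 1), and its radius is optimal for this strategy up to an absolute constant at zero residual (Proposition 2).
\item For the unit step, the residual condition is necessary and sufficient on every network, and the rate estimate is attained whenever the residual is the bottleneck (Theorem 2).
\item The condition on the initial guess can be relaxed to that of centralized GN (Theorem 3).
\end{itemize}
To our knowledge, no earlier analysis of distributed GN gives exact convergence at nonzero residual with a unit step and a single exchange, or a necessary and sufficient condition for it.

Several ingredients are borrowed. Tracking a matrix-vector pair by dynamic average consensus \cite{Zhu} is the mechanism of \cite{NRC}, and the projection is used in \cite{LiScaglione}. The weight $S$ in our Lyapunov function is of the kind used in \cite{NIDS}. Reading an algorithm as a feedback loop follows \cite{Lessard}. The new steps are an energy inequality that loses nothing on any given network (Lemma 1), and a bound for the projected update that stays valid when the tracked matrix is singular or indefinite (Lemma 3).

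\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $(\cdot)^{\dagger}$ for the pseudoinverse, and $\preceq$ for the semidefinite order. The all-ones vector is $1_N$, and $\Pi=1_N1_N^T/N$. The Euclidean projection onto a closed convex set $\mathbb{X}$ is $P_{\mathbb{X}}$. Nodes are indexed by subscripts $k,l$ and time by superscripts $i,j$. Omitting the node index gives the list of all $N$ entries, on which $N\times N$ matrices act blockwise. If the entries of $w$ lie in an inner product space and $D\succeq0$, then $\|w\|_D^2=\sum_{k,l}D_{kl}\langle w_k,w_l\rangle$.

\section{Description of the diffusion Gauss-Newton solutions}
\subsection{Centralized solution}

There are $N\geq2$ nodes. Node $k$ holds a continuously differentiable residual $f_k:\mathbb{R}^M\to\mathbb{R}^{m_k}$ with Jacobian $F_k$. The setting of \cite{Wu} is $m_k=1$. The problem is
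\begin{equation}\label{nlls}
\min_x\ \sum_{k=1}^N\|f_k(x)\|^2 .
\end{equation}

\textbf{Assumption 1.} The point $x^*$ satisfies $\sum_kF_k^T(x^*)f_k(x^*)=0$, and
\[
H\triangleq\frac1N\sum_{k=1}^NF_k^T(x^*)F_k(x^*)
\]
has smallest eigenvalue $\sigma^2$, where $\sigma>0$.

No rank condition is imposed on a node or on a neighborhood. Linearizing $f_k$ at $x$ gives normal equations, whose matrix and right-hand side we call the \emph{model} of node $k$:
\begin{equation}\label{model}
U_k(x)\triangleq\big(F_k^T(x)F_k(x),\ F_k^T(x)[F_k(x)x-f_k(x)]\big).
\end{equation}
The centralized GN method with step size $\alpha\in(0,1]$ then reads
\begin{equation}\label{central}
x^{i+1}=(1-\alpha)x^i+\alpha Q^{-1}h,\qquad (Q,h)=\frac1N\sum_{k=1}^NU_k(x^i).
\end{equation}

\subsection{Diffusion of estimates}

Let $\mathcal{N}_k$ be the neighborhood of node $k$, including $k$. Let $C=[c_{kl}]$ be a row-stochastic matrix with $c_{kl}=0$ for $l\notin\mathcal{N}_k$. The ATU strategy of \cite{Wu} forms $\mathcal{X}_k^i=\sum_lc_{kl}x_l^i$ and sets
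\begin{equation}\label{atu}
x_k^{i+1}=\mathcal{X}_k^i-\alpha\Big[\sum_{l\in\mathcal{N}_k}F_l^T(\mathcal{X}_l^i)F_l(\mathcal{X}_l^i)\Big]^{-1}\sum_{l\in\mathcal{N}_k}F_l^T(\mathcal{X}_l^i)f_l(\mathcal{X}_l^i).
\end{equation}

\textbf{Proposition 1.} Suppose that the matrices inverted in (\ref{atu}) are nonsingular at $x^*$. If $x_k^i\to x^*$ for all $k$, then
\begin{equation}\label{localstat}
\sum_{l\in\mathcal{N}_k}F_l^T(x^*)f_l(x^*)=0\quad\text{for every }k.
\end{equation}

\textit{Proof}: We have $\mathcal{X}_k^i\to x^*$. Pass to the limit in (\ref{atu}). \hfill$\blacksquare$

The analysis in \cite{Wu} uses (\ref{localstat}), but (\ref{localstat}) does not follow from stationarity. Take the path $1$--$2$--$3$ with $f_1(x)=f_3(x)=x$ and $f_2(x)=x-1$. Then $x^*=1/3$, and the sum in (\ref{localstat}) equals $-1/3$ for $k=1$. No choice of weights, step size or initial guess makes (\ref{atu}) converge to $x^*$. With $c_{kl}=1/|\mathcal{N}_k|$, the weighted mean $m^i=(2x_1^i+3x_2^i+2x_3^i)/7$ obeys $m^{i+1}=(1-\alpha)m^i+3\alpha/7$. It therefore tends to $3/7$, however small $\alpha$ is.

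\subsection{Diffusion of models}

We let the nodes aggregate the models (\ref{model}). Node $k$ stores an estimate $x_k^i$ and a correction $Y_k^i$, which is a pair consisting of a symmetric matrix and a vector. The usual initialization is $Y_k^0=0$. One iteration is
\begin{align}
V_k^i=(Q_k^i,h_k^i)&=\sum_{l\in\mathcal{N}_k}c_{kl}\big[U_l(x_l^i)+Y_l^i\big],\label{alg1}\\
Y_k^{i+1}&=V_k^i-U_k(x_k^i),\label{alg2}\\
\hat x_k^i&=\begin{cases}P_{\mathbb{X}_k^i}\big((Q_k^i)^{-1}h_k^i\big)&\text{if }Q_k^i\succ0,\\ P_{\mathbb{X}_k^i}(x_k^i)&\text{otherwise,}\end{cases}\label{alg3}\\
x_k^{i+1}&=(1-\alpha)x_k^i+\alpha\hat x_k^i.\label{alg4}
\end{align}
Here $\mathbb{X}_k^i$ is a closed convex set. It can be a fixed prior region, such as a ball around the initial guess, or it can be generated by the nodes as in Section \ref{sec:behav}. Only (\ref{alg1}) needs communication. As in a single exchange of \cite{LiScaglione}, the message is one symmetric matrix and one vector.

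Three questions arise. When does (\ref{alg1})--(\ref{alg4}) converge, and how fast? Which of the conditions are really needed? What is gained from a better connected network?

\section{Convergence analysis}
\subsection{Assumptions and data model}

Let $R>0$ and $\mathbb{B}_R\triangleq\{x:\|x-x^*\|\le R\}$.

\textbf{Assumption 2.} There are constants $\omega_k>0$ such that $\|F_k(x)-F_k(x')\|_F\le\omega_k\|x-x'\|$ for all $x,x'\in\mathbb{B}_R$.

For $m_k=1$ the Frobenius and spectral norms agree, and this is the nodewise Lipschitz condition of \cite{Wu}.

\textbf{Assumption 3.} The matrix $C$ is symmetric, stochastic and positive semidefinite, and its second largest eigenvalue $\lambda$ is less than one.

Every connected undirected graph carries such weights. One can take $C=(I+C_0)/2$, where $C_0$ is the matrix of Metropolis weights.

We call a run of (\ref{alg1})--(\ref{alg4}) \emph{admissible} if, for all $k$ and $i$,
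\begin{equation}\label{adm}
x^*\in\mathbb{X}_k^i\subseteq\mathbb{B}_R,\qquad x_k^0\in\mathbb{B}_R,\qquad \sum_{l=1}^NY_l^0=0 .
\end{equation}
All estimates then remain in $\mathbb{B}_R$. The corrections $Y_k^0$ may be arbitrarily large. If an initial guess is known to lie within $R/2$ of $x^*$, the ball of radius $R/2$ around it can serve as $\mathbb{X}_k^i$.

The data enter through the quantities
\begin{equation}\label{const}
\kappa_k\triangleq\frac{\omega_k\|f_k(x^*)\|}{\sigma^2},\qquad \nu_k\triangleq\|F_k(x^*)H^{-1/2}\|,\qquad r_k\triangleq\frac{\omega_kR}{\sigma}.
\end{equation}
We call $\kappa_k$ the normalized residual of node $k$. For $m_k=1$, the number $\nu_k^2/N$ is the statistical leverage of node $k$. Let $\kappa,\nu,\omega,r$ denote the maxima over $k$, and put $\bar\kappa=\frac1N\sum_k\kappa_k$ and $K=\mathrm{diag}\{\kappa_k\}$. The definition of $H$ gives $1\le\nu\le\sqrt N$. Further, let
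\[
\beta_k\triangleq(2\nu_k+r_k)r_k,\qquad \gamma_k\triangleq\kappa_k+\tfrac12(\nu_k+r_k)r_k .
\]
Fix $p\in(0,1)$ and a matrix $B=\mathrm{diag}\{b_k\}$ with
\begin{equation}\label{gain}
b_k\geq\Big(\frac{\beta_k^2}{p}+\frac{\gamma_k^2}{1-p}\Big)^{1/2}.
\end{equation}
Both are used only in the analysis. For small $R$ we may take $p=r$ and equality in (\ref{gain}), and then
\begin{equation}\label{BtoK}
B\to K\quad\text{as }R\to0 .
\end{equation}

The network enters through the following quantities, defined for $\rho>0$ and diagonal $D\succeq0$:
\begin{equation}\label{net}
T_\rho\triangleq(1+\rho)C(\rho I+C)^{-1},\qquad \Gamma_\rho(D)\triangleq\lambda_{\max}(D^{1/2}T_\rho D^{1/2}),\qquad S\triangleq C(I-C)^{\dagger}.
\end{equation}
In particular, $\Gamma_1(K)$ is the spectral radius of $2C(I+C)^{-1}K$. An eigenvalue $\mu$ of $C$ gives the eigenvalue $(1+\rho)\mu/(\rho+\mu)$ of $T_\rho$, which lies in $[\mu,1]$ and is nonincreasing in $\rho$. Hence $\Gamma_\rho(D)$ is continuous in $(\rho,D)$ and nonincreasing in $\rho$, and
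\begin{equation}\label{order}
\Pi\preceq C\preceq T_\rho\preceq I,\qquad \frac1N\mathrm{tr}\,D\le\Gamma_\rho(D)\le\max_kD_{kk}.
\end{equation}
For $K\ne0$, let $\rho_*$ be the unique positive solution of
\begin{equation}\label{rhostar}
\Gamma_{\rho_*}(K)=\rho_* ,
\end{equation}
and let $\rho_*=0$ for $K=0$. Then $\bar\kappa\le\rho_*\le\kappa$. Moreover, $\Gamma_\rho(K)<\rho$ holds exactly when $\rho>\rho_*$.

\subsection{Temporal-spatial recursion relation}

Put $V^*=\frac1N\sum_kU_k(x^*)$ and $Y_k^*=V^*-U_k(x^*)$. Assumption 1 gives $V^*=(H,Hx^*)$, so $x_k=x^*$, $Y_k=Y_k^*$ is an equilibrium. We measure deviations from it with the linear map $\Lambda(Q,h)\triangleq(Q,Qx^*-h)$, which sends $V^*$ to $(H,0)$.

Write $F_k^*=F_k(x^*)$ and $f_k^*=f_k(x^*)$. Define $u_k(x)\triangleq(Z_k(x),g_k(x))$ by
\begin{align}
Z_k(x)&\triangleq[F_k(x)+F_k^*]^T[F_k(x)-F_k^*],\label{Z}\\
g_k(x)&\triangleq F_k^T(x)[f_k(x)+F_k(x)(x^*-x)]-F_k^{*T}f_k^*.\label{g}
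\end{align}
With $\mathrm{sym}(Z,g)\triangleq((Z+Z^T)/2,g)$, direct expansion gives
\[
\mathrm{sym}\,u_k(x)=\Lambda\big(U_k(x)-U_k(x^*)\big).
\]
We keep the nonsymmetric matrix $Z_k$ because it has to be normalized by $H^{-1/2}$ on one side only. This keeps the condition number of $H$ out of the bounds.

Let $e_k^i=x_k^i-x^*$, $u_k^i=u_k(x_k^i)$ and $y_k^0=\Lambda(Y_k^0-Y_k^*)$, and define
\begin{equation}\label{rec}
v^i=C(u^i+y^i),\qquad y^{i+1}=v^i-u^i .
\end{equation}
Subtract the equilibrium from (\ref{alg1}) and (\ref{alg2}), and compare with (\ref{rec}). Induction on $i$ gives $\mathrm{sym}\,y_k^i=\Lambda(Y_k^i-Y_k^*)$ and
\begin{equation}\label{link}
\mathrm{sym}\,v_k^i=(Q_k^i-H,\ Q_k^ix^*-h_k^i),\qquad \sum_{k=1}^Ny_k^i=0,
\end{equation}
where the last identity uses $1_N^TC=1_N^T$ and (\ref{adm}).

On pairs $(Z,g)\in\mathbb{R}^{M\times M}\times\mathbb{R}^M$ we use the inner product whose norm is given by
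\begin{equation}\label{norm}
\|(Z,g)\|_\diamond^2\triangleq\frac{R^2\|H^{-1/2}Z\|_F^2}{p\,\sigma^2}+\frac{\|H^{-1/2}g\|^2}{(1-p)\sigma^2}.
\end{equation}
All weighted norms of $u^i$, $v^i$ and $y^i$ refer to this inner product.

\textbf{Lemma 1.} Let Assumption 3 hold, let $\rho\in(0,1]$ satisfy $\rho^2\ge\lambda$, and put $\Gamma=\Gamma_\rho(B)$. If $\sum_ky_k^i=0$, then (\ref{rec}) implies
\begin{equation}\label{energy}
\|v^i\|_B^2+\frac{\Gamma}{\rho}\|y^{i+1}\|_S^2\le\Gamma^2\|u^i\|_{B^{-1}}^2+\rho\,\Gamma\|y^i\|_S^2 .
\end{equation}

\textit{Proof}: See Appendix A.

By (\ref{order}), the coefficient of the input $u^i$ stays bounded as $\lambda\to1$. This is why no small step size will be needed.

\subsection{Boundedness of the local errors}

To close the recursion, we bound the input $u^i$ by the current error, and the next error by the output $v^i$.

\textbf{Lemma 2.} Let Assumptions 1 and 2 hold. For $x\in\mathbb{B}_R$,
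\begin{equation}\label{parts}
\frac R\sigma\|H^{-1/2}Z_k(x)\|_F\le\beta_k\|x-x^*\|,\qquad \frac1\sigma\|H^{-1/2}g_k(x)\|\le\gamma_k\|x-x^*\| .
\end{equation}
Consequently, $\|u_k(x)\|_\diamond\le b_k\|x-x^*\|$.

\textit{Proof}: See Appendix B.

\textbf{Lemma 3.} Let Assumptions 1 and 3 hold. In an admissible run, whether or not $Q_k^i$ is positive definite,
\begin{equation}\label{update}
\|\hat x_k^i-x^*\|\le\|v_k^i\|_\diamond .
\end{equation}

\textit{Proof}: See Appendix C.

Lemma 3 does not require $v_k^i$ to be small. The nodes therefore need not wait for their matrices to approach consensus.

\subsection{Convergence with sufficient conditions}

\textbf{Theorem 1.} Let Assumptions 1--3 hold and let $\alpha\in(0,1]$. Suppose that $\rho\in(0,1)$ satisfies
\begin{equation}\label{ratecond}
\rho^2\ge\max\big\{\lambda,\ 1-\alpha+\alpha\Gamma_\rho(B)^2\big\}.
\end{equation}
Then every admissible run satisfies, for all $i\geq0$,
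\begin{equation}\label{lyap}
\mathcal{E}^{i+1}\le\rho^2\mathcal{E}^i,\qquad\text{where}\quad\mathcal{E}^i\triangleq\sum_{k=1}^Nb_k\|x_k^i-x^*\|^2+\frac{\alpha\Gamma_\rho(B)}{\rho}\|y^i\|_S^2 .
\end{equation}
If
\begin{equation}\label{main}
\Gamma_1(B)<1,
\end{equation}
then (\ref{ratecond}) holds with $\rho^2=\max\{\lambda,\,1-\alpha(1-\Gamma_1(B))\}$. Thus, under (\ref{main}), all estimates converge linearly to $x^*$ for every $\alpha\in(0,1]$.

\textit{Proof}: Write $\Gamma=\Gamma_\rho(B)$. Lemma 2 gives $\|u^i\|_{B^{-1}}^2\le\|e^i\|_B^2$. Convexity of the squared norm, (\ref{alg4}) and Lemma 3 give
\[
\|e^{i+1}\|_B^2\le(1-\alpha)\|e^i\|_B^2+\alpha\|v^i\|_B^2 .
\]
Combining these with $\alpha$ times (\ref{energy}), we obtain
\[
\mathcal{E}^{i+1}\le(1-\alpha+\alpha\Gamma^2)\|e^i\|_B^2+\rho^2\,\frac{\alpha\Gamma}{\rho}\|y^i\|_S^2\le\rho^2\mathcal{E}^i .
\]

For the second claim, let $\mu\in[0,1]$ and $\rho\in(0,1]$. Since $\rho(1+\mu)\le\rho+\mu$ and $1+\rho\le2$,
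\[
\frac{(1+\rho)\mu}{\rho+\mu}\le\frac1\rho\cdot\frac{2\mu}{1+\mu}.
\]
Hence $\Gamma_\rho(B)\le\Gamma_1(B)/\rho$. The stated choice of $\rho$ satisfies $\Gamma_1(B)\le\rho^2<1$. Therefore $\Gamma_\rho(B)^2\le\Gamma_1(B)$, and (\ref{ratecond}) follows. \hfill$\blacksquare$

For nonsingular $C$, condition (\ref{main}) is the matrix inequality $B\prec(I+C^{-1})/2$. A scalar choice of $B$ removes the network from the condition altogether.

\textbf{Corollary 1.} Let Assumptions 1--3 hold, and suppose that
\begin{equation}\label{free}
b\triangleq\kappa+\frac{3\nu\omega R}{\sigma}<1 .
\end{equation}
Then for every $\alpha\in(0,1]$ and every admissible run, (\ref{lyap}) holds with $B=bI$, a suitable $p$, and $\rho^2=\max\{\lambda,\,1-\alpha(1-b^2)\}$.

\textit{Proof}: By (\ref{free}) and $\nu\ge1$, we have $r\le\nu/3$. Hence $\beta_k\le\frac73\nu r$ and $\gamma_k\le\kappa+\frac23\nu r$. With $p=7\nu r/(3b)$, these bounds equal $pb$ and $(1-p)b$, so $b_k=b$ satisfies (\ref{gain}). By (\ref{order}), $\Gamma_\rho(bI)=b$, and Theorem 1 applies. \hfill$\blacksquare$

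With the unit step, $\mathcal{E}^i$ is thus reduced by a factor $\varepsilon$ within
\[
\Big\lceil\max\Big\{\frac1{1-\lambda},\ \frac1{1-b^2}\Big\}\log\frac1\varepsilon\Big\rceil
\]
exchanges. The cost of the network and the cost of the problem do not multiply.

The residual condition is weaker than the one in \cite{Wu}. In the notation of that paper, the radius $y_{max}$ is positive only if $t_2<1$, which forces $\sqrt2N\omega e_{min}<\Sigma_{min}^2$. Since $\Sigma_{min}^2\le N\sigma^2$ and $e_{min}\ge|f_k(x^*)|$, this implies $\kappa<1/\sqrt2$. Corollary 1 allows any $\kappa<1$. It also drops the step size window, the overlap of neighborhoods and the local rank conditions.

\subsection{Necessity of the conditions}

Fix $C$ and positive numbers $\kappa_1,\ldots,\kappa_N$, and let $\alpha=1$. We call $\rho\in(0,1)$ a \emph{guaranteed rate} if every problem satisfying Assumptions 1 and 2 with these values of $\kappa_k$ has the following property. After possibly decreasing $R$, there is a constant $A$ such that all admissible runs with $\mathbb{X}_k^i=\mathbb{B}_R$ satisfy
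\begin{equation}\label{guar}
\|e^i\|\le A\rho^i\big(\|e^0\|+\|Y^0-Y^*\|\big),\qquad i\ge0 .
\end{equation}
The choice of norms in (\ref{guar}) is immaterial.

\textbf{Theorem 2.} Let $C$ be any matrix satisfying Assumption 3, and let $\rho_*$ be given by (\ref{rhostar}).

(1) Every $\rho$ with $\max\{\sqrt\lambda,\rho_*\}<\rho<1$ is a guaranteed rate.

(2) No $\rho<\max\{\lambda,\rho_*\}$ is a guaranteed rate, even among problems with $M=m_k=1$.

In particular, a guaranteed rate exists if and only if $\Gamma_1(K)<1$, that is, if and only if $2C(I+C)^{-1}K$ has spectral radius below one.

\textit{Proof}: See Appendix D.

If $\sqrt\lambda\le\rho_*<1$, the worst-case rate is exactly $\rho_*$. If $\rho_*<\sqrt\lambda$, it lies between $\lambda$ and $\sqrt\lambda$. If $\Gamma_1(K)>1$, the proof gives a problem whose linearized recursion has a real eigenvalue below $-1$.

At zero residual, Corollary 1 permits every $R<\sigma/(3\nu\omega)$. The factor $\nu$ has no counterpart in centralized GN, but it cannot be removed from a statement about all admissible runs.

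\textbf{Proposition 2.} Let $C$ satisfy Assumption 3 with $c_{11}\ge1/2$, and let $4\le\nu\le\sqrt N$. There is a zero-residual problem with this value of $\nu$ and with $R=8\sigma/(\nu\omega)$ that satisfies Assumptions 1 and 2, and for which some admissible run with $\alpha=1$ does not converge.

\textit{Proof}: See Appendix E.

\subsection{Convergence behaviors}\label{sec:behav}

We first quantify the benefit of cooperation. The matrix $T_\rho=(1+\rho)[I-\rho(\rho I+C)^{-1}]$ is monotone in $C$ for the semidefinite order. Stronger mixing in this order therefore never increases $\rho_*$. As $C$ moves from $I$ to $\Pi$, the value of $\rho_*$ falls from the largest normalized residual $\kappa$ to the average $\bar\kappa$.

For a bound in terms of $\lambda$ alone, let $t=2\lambda/(1+\lambda)$. Then $T_1\preceq tI+(1-t)\Pi$. A Schur complement applied to the rank-one term shows that $\Gamma_1(K)<1$ whenever
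\begin{equation}\label{explicit}
t\kappa<1\qquad\text{and}\qquad\frac1N\sum_{k=1}^N\frac{(1-t)\kappa_k}{1-t\kappa_k}<1 .
\end{equation}
For $C=\lambda I+(1-\lambda)\Pi$ we have $T_1=tI+(1-t)\Pi$, and (\ref{explicit}) is also necessary. A well connected network can thus absorb nodes with $\kappa_k>1$.

We next remove the need for a prior region. Theorem 1 accepts any corrections with zero sum, so the sets $\mathbb{X}_k^i$ have to satisfy (\ref{adm}) only from some time on. The nodes can produce such sets with a slow auxiliary recursion, which is a restarted multi-round scheme in the spirit of \cite{LiScaglione}.

For a list $z$ of $N$ points, define
\[
[\Psi_n(z)]_k\triangleq Q^{-1}h,\qquad (Q,h)=\sum_{l=1}^N[C^n]_{kl}U_l(z_l),
\]
with $[\Psi_n(z)]_k=z_k$ if $Q$ is singular. One evaluation takes $n$ exchanges. Divide time into phases $n=1,2,\ldots$, where phase $n$ has $n^2$ iterations. During phase $n$, the nodes start from the common initial guess $x^0$ and apply $\Psi_n$ a total of $n$ times, obtaining $\xi^n$. They append these messages to those of (\ref{alg1}). The main recursion is never restarted, and during phase $n$ it uses
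\begin{equation}\label{balls}
\mathbb{X}_k^i=\{x:\|x-\xi_k^{n-1}\|\le1/n\},\qquad\xi_k^0=x^0 .
\end{equation}
This doubles the message length. It requires no knowledge of $N$, $\lambda$ or the constants of the problem.

\textbf{Theorem 3.} Let Assumptions 1--3 hold for some $R>0$, and let $\Gamma_1(K)<1$, which is true on every network if $\kappa<1$. Suppose that the centralized iteration (\ref{central}) with $\alpha=1$, started at $x^0$, is well defined and converges to $x^*$. Then (\ref{alg1})--(\ref{alg4}) with $\alpha=1$, $x_k^0=x^0$, $Y_k^0=0$ and the sets (\ref{balls}) satisfies
\[
\limsup_{i\to\infty}\ \max_k\|x_k^i-x^*\|^{1/i}\le\max\{\sqrt\lambda,\rho_*\}<1 .
\]

\textit{Proof}: See Appendix F.

\section{Conclusions}

Diffusing GN models gives exact linear convergence with one exchange per iteration, on any connected undirected network and with any step size in $(0,1]$. Of the three requirements in \cite{Wu}, the step size window disappears, dense connectivity becomes plain connectivity, and the initial guess need only be good enough for centralized GN. What remains is the residual condition $\Gamma_1(K)<1$, which is exact in the worst case on each network.

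The necessity results concern this strategy with the unit step, and damping may tolerate larger residuals. Theorem 3 is asymptotic and does not bound the initial transient. Directed networks, and the time-varying networks allowed in \cite{LiScaglione}, are left for future work.

\appendices

\section{Proof of Lemma 1}

Both sides of (\ref{energy}) are sums over the coordinates in an orthonormal basis for (\ref{norm}), and (\ref{rec}) acts on each coordinate separately. We may therefore assume that $u^i,y^i\in\mathbb{R}^N$.

Let $u,y,v,y^+$ be the coefficients of $u^i,y^i,v^i,y^{i+1}$ along a unit eigenvector of $C$ with eigenvalue $\mu$. Put $w=u+y$, so that $v=\mu w$ and $y^+=\mu w-u$. First let $0<\mu<1$, and set
\[
t=\frac{(1+\rho)\mu}{\rho+\mu},\qquad s=\frac{\mu}{1-\mu},\qquad a=\frac{\rho^2-\mu}{\rho(1-\mu)} .
\]
Here $a\ge0$, because $\mu\le\lambda\le\rho^2$. We claim that
\begin{equation}\label{identity}
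tu^2+\rho sy^2-\frac{v^2}{t}-\frac s\rho(y^+)^2=\frac at(\mu w-tu)^2 .
\end{equation}
Indeed, after substituting $y=w-u$, the coefficients of $u^2$, $uw$ and $w^2$ on the left are
\begin{align*}
t-\frac{s(1-\rho^2)}{\rho}&=t\Big[1-\frac{(1-\rho)(\rho+\mu)}{\rho(1-\mu)}\Big]=at,\\
-\frac{2s(\rho^2-\mu)}{\rho}&=-2a\mu,\\
\frac{s(\rho^2-\mu^2)}{\rho}-\frac{\mu^2}{t}&=\frac{\mu^2}{t}\Big[\frac{(1+\rho)(\rho-\mu)}{\rho(1-\mu)}-1\Big]=\frac{a\mu^2}{t}.
\end{align*}
So the left side of (\ref{identity}) is nonnegative.

For $\mu=1$ the eigenvector is proportional to $1_N$. Then $y=y^+=0$ and $v=u$, and the eigenvalue of $T_\rho$ is one. For $\mu=0$, the eigenvalues of $T_\rho$, $T_\rho^\dagger$ and $S$ all vanish. Summing over an orthonormal eigenbasis gives
\begin{equation}\label{modal}
\|v^i\|_{T_\rho^\dagger}^2+\frac1\rho\|y^{i+1}\|_S^2\le\|u^i\|_{T_\rho}^2+\rho\|y^i\|_S^2 .
\end{equation}

The definition of $\Gamma$ gives $T_\rho\preceq\Gamma B^{-1}$ and $T_\rho^{1/2}BT_\rho^{1/2}\preceq\Gamma I$. The first inequality yields $\|u^i\|_{T_\rho}^2\le\Gamma\|u^i\|_{B^{-1}}^2$. The vector $v^i$ lies in the range of $C$, which equals that of $T_\rho$, so the second yields $\|v^i\|_B^2\le\Gamma\|v^i\|_{T_\rho^\dagger}^2$. Multiplying (\ref{modal}) by $\Gamma$ now proves (\ref{energy}).

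\section{Proof of Lemma 2}

Let $e=x-x^*$ and $\Delta=F_k(x)-F_k^*$. Then $\|\Delta\|_F\le\omega_k\|e\|$ and $\|H^{-1/2}\Delta^T\|\le r_k$. Since $Z_k(x)=(2F_k^*+\Delta)^T\Delta$,
\[
\|H^{-1/2}Z_k(x)\|_F\le(2\nu_k+r_k)\omega_k\|e\| ,
\]
which is the first bound in (\ref{parts}). Next, let
\[
\tau\triangleq f_k(x)-F_k(x)e-f_k^*=\int_0^1[F_k(x^*+se)-F_k(x)]e\,ds .
\]
Assumption 2 gives $\|\tau\|\le\omega_k\|e\|^2/2\le\sigma r_k\|e\|/2$. By (\ref{g}), $g_k(x)=\Delta^Tf_k^*+(F_k^*+\Delta)^T\tau$. Therefore
\[
\frac1\sigma\|H^{-1/2}g_k(x)\|\le\frac{\omega_k\|f_k^*\|}{\sigma^2}\|e\|+(\nu_k+r_k)\frac{r_k}{2}\|e\|=\gamma_k\|e\| .
\]
The last claim of the lemma follows from (\ref{gain}) and (\ref{norm}).

\section{Proof of Lemma 3}

We drop the indices and write $v_k^i=(Z,g)$. By (\ref{link}), $Q=H+(Z+Z^T)/2$ and $g=Qx^*-h$. Put
\[
\zeta=\|H^{-1/2}Z\|_F/\sigma,\qquad\eta=\|H^{-1/2}g\|/\sigma,\qquad\delta=\|\hat x-x^*\| .
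\]
The Cauchy-Schwarz inequality gives $R\zeta+\eta\le\|(Z,g)\|_\diamond$, so it suffices to show that $\delta\le R\zeta+\eta$. In both cases of (\ref{alg3}) we have $\delta\le R$. This settles the case $\zeta\ge1$.

Let $\zeta<1$. For every $d\in\mathbb{R}^M$,
\[
d^TQd=\|H^{1/2}d\|^2+(H^{1/2}d)^TH^{-1/2}Zd\ge\sigma(1-\zeta)\|H^{1/2}d\|\,\|d\| .
\]
Thus $Q\succ0$. Take $d=Q^{-1}h-x^*$. Then $Qd=-g$, so $d^TQd\le\sigma\eta\|H^{1/2}d\|$. It follows that
\begin{equation}\label{unproj}
(1-\zeta)\|Q^{-1}h-x^*\|\le\eta .
\end{equation}
The projection is nonexpansive and fixes $x^*$, so $\delta\le\|d\|$. Hence $\delta=(1-\zeta)\delta+\zeta\delta\le\eta+R\zeta$.

\section{Proof of Theorem 2}

\subsection{Sufficiency}
Since $\rho>\rho_*$, we have $\Gamma_\rho(K)<\rho$. By (\ref{BtoK}), $\Gamma_\rho(B)\le\rho$ for small $R$. Then (\ref{ratecond}) holds with $\alpha=1$, and (\ref{lyap}) gives (\ref{guar}).

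\subsection{Necessity}
Choose nonzero numbers $\phi_k$ with $\sum_k\phi_k=0$, and let
\[
f_k(x)=\phi_k+x+\frac{\kappa_k}{2\phi_k}x^2,\qquad x\in\mathbb{R}.
\]
Assumptions 1 and 2 hold with $x^*=0$, $H=1$ and $\omega_k=\kappa_k/|\phi_k|$, so the normalized residuals are the prescribed ones. The point $x^*$ is a strict local minimizer of (\ref{nlls}), and $g_k(x)=\kappa_kx+O(x^2)$.

Near the equilibrium, each $Q_k^i$ is close to one and the projection is inactive, so one iteration is a smooth map. Let $y\in\mathbb{R}^N$ now denote the second components of $\Lambda(Y_k-Y_k^*)$. Since $h_k=0$ at the equilibrium, the first components do not affect $h_k/Q_k$ to first order. The linearized recursion for $(e,y)$ is therefore
\begin{equation}\label{lin}
e^+=-C(Ke+y),\qquad y^+=C(Ke+y)-Ke .
\end{equation}

By (\ref{rhostar}), there is a real $e\ne0$ with $T_{\rho_*}Ke=\rho_*e$. Put $y=Ke/\rho_*-e$. From $1_N^TT_{\rho_*}=1_N^T$ we get $1_N^Ty=0$, so small multiples of $(e,y)$ define admissible initial states. Moreover,
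\[
C(Ke+y)=\frac{1+\rho_*}{\rho_*}CKe-Ce=\frac1{\rho_*}(\rho_*I+C)T_{\rho_*}Ke-Ce=\rho_*e .
\]
Thus $(e^+,y^+)=-\rho_*(e,y)$. Apply (\ref{guar}) to the initial deviation $\epsilon(e,y)$, with the matrix components of $Y^0$ at their equilibrium values. Divide by $\epsilon$ and let $\epsilon\downarrow0$ with $i$ fixed. This gives $\rho_*^i\|e\|\le A'\rho^i$, where $A'$ does not depend on $i$. Hence $\rho\ge\rho_*$.

The affine residuals $f_k(x)=\phi_k+x$ admit the same constants $\omega_k$. For them, (\ref{lin}) holds with $K$ replaced by zero. Take $e^0=0$ and an eigenvector $y^0\perp1_N$ of $C$ for $\lambda$. Then $e^i=-\lambda^iy^0$ for $i\ge1$, and the same argument gives $\rho\ge\lambda$.

The final statement follows because $\rho_*<1$ is equivalent to $\Gamma_1(K)<1$.

\section{Proof of Proposition 2}

Let $M=1$, and choose $a\in[0,1]$ with $\nu^2+(N-1)a^2=N$. Define
\[
f_1(x)=\nu x-\tfrac12x|x|,\qquad f_k(x)=ax\quad(k\ge2).
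\]
Then $x^*=0$, the residual vanishes, $\sigma=1$ and $\max_k\nu_k=\nu$. We can take all $\omega_k=1$, so that $R=8/\nu\le\nu/2$. Let $\mathbb{X}_k^i=[-R,R]$. The models are
\[
U_1(\pm R)=\big((\nu-R)^2,\ \mp\tfrac12(\nu-R)R^2\big),\qquad U_k(x)=(a^2,0)\quad(k\ge2).
\]
Let $q_k$ be their first components, and let $\bar q\in(0,1]$ be the mean of the $q_k$. Put $w=(-\frac12(\nu-R)R^2,0,\ldots,0)^T$. We claim that
\begin{equation}\label{cycle}
x_1^i=(-1)^iR,\qquad Y_k^i=\big(\bar q-q_k,\ (-1)^i[(I-T_1)w]_k\big)
\end{equation}
holds for all $i$ if it holds for $i=0$. These corrections have zero sum, so any $x_2^0,\ldots,x_N^0\in[-R,R]$ complete an admissible initial state.

Assume (\ref{cycle}) at time $i$. Since $C(2I-T_1)=T_1$, step (\ref{alg1}) gives $Q_k^i=\bar q$ and $h^i=(-1)^iT_1w$. Step (\ref{alg2}) then gives the claimed $Y^{i+1}$. By (\ref{order}), $[T_1]_{11}\ge c_{11}\ge1/2$. Hence $h_1^i/\bar q$ has sign $(-1)^{i+1}$ and modulus at least
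\[
\tfrac14(\nu-R)R^2\ge\tfrac18\nu R^2=R .
\]
The projection returns $x_1^{i+1}=(-1)^{i+1}R$, which completes the induction.

\section{Proof of Theorem 3}

We first show that $\xi^n$ approaches $x^*$ geometrically in $n$. Write $|z|_*=\max_k\|z_k-x^*\|$, and define $\Psi_\infty$ like $\Psi_n$, with $\Pi$ in place of $C^n$. Let $\bar\beta$ and $\bar\gamma$ be the means of the $\beta_k$ and the $\gamma_k$. As $R\to0$, we have $\bar\beta\to0$ and $\bar\gamma\to\bar\kappa\le\Gamma_1(K)<1$. Fix a radius $R_0$ for which $\bar\beta<1$ and $\theta\triangleq\bar\gamma/(1-\bar\beta)<1$.

Let $|z|_*\le R_0$ and $(Z,g)=\frac1N\sum_lu_l(z_l)$. The averaged model $(Q,h)=\frac1N\sum_lU_l(z_l)$ satisfies $Q=H+(Z+Z^T)/2$ and $Qx^*-h=g$. By (\ref{parts}), the quantities of Appendix C obey $\zeta\le\bar\beta$ and $\eta\le\bar\gamma|z|_*$. Thus $Q\succ0$, and (\ref{unproj}) gives $|\Psi_\infty(z)|_*\le\theta|z|_*$.

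On the compact set $\{|z|_*\le R_0\}$, the models are bounded and $Q$ is uniformly positive definite. Since $\|C^n-\Pi\|=\lambda^n$, there is a constant $A$ such that, for all large $n$,
\begin{equation}\label{pilot}
|\Psi_n(z)|_*\le\theta|z|_*+A\lambda^n\le R_0\qquad\text{whenever }|z|_*\le R_0 .
\end{equation}

Let $x^j$ be the centralized iterates, and choose $J$ with $\|x^J-x^*\|<R_0$. The models are continuous, $C^n\to\Pi$, and the centralized matrices at $x^0,\ldots,x^{J-1}$ are nonsingular. Induction on $j\le J$ shows that, as $n\to\infty$, every entry of the $j$th iterate of $\Psi_n$ started at $(x^0,\ldots,x^0)$ tends to $x^j$. For large $n$, the $J$th iterate therefore lies in $\{|z|_*\le R_0\}$, and (\ref{pilot}) gives
\[
|\xi^n|_*\le\theta^{n-J}R_0+\frac{A\lambda^n}{1-\theta}.
\]
In particular, $|\xi^{n-1}|_*\le1/n$ for large $n$. The sets (\ref{balls}) of phase $n$ then contain $x^*$ and lie in $\mathbb{B}_{2/n}$.

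Now let $\max\{\sqrt\lambda,\rho_*\}<\rho<1$. By (\ref{BtoK}), we can choose $R$ so small that $\Gamma_\rho(B)\le\rho$. From some time on, $x^*\in\mathbb{X}_k^i\subseteq\mathbb{B}_R$ for all $k$. Since $\alpha=1$, all estimates lie in $\mathbb{B}_R$ one step later. The identity $\sum_kY_k^i=0$ holds at all times, by (\ref{alg1}) and (\ref{alg2}). The remainder of the run is thus admissible, and Theorem 1 gives $\max_k\|x_k^i-x^*\|=O(\rho^i)$. Letting $\rho$ decrease to $\max\{\sqrt\lambda,\rho_*\}$ finishes the proof.

\begin{thebibliography}{14}

\bibitem{Bjorck}
\AA.~Bj\"orck, \emph{Numerical Methods for Least Squares Problems}. SIAM, 1996.

\bibitem{Zhao}
T.~Zhao and A.~Nehorai, ``Information-driven distributed maximum likelihood estimation based on Gauss-Newton method in wireless sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~9, pp. 4669--4682, 2007.

\bibitem{LiScaglione}
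X.~Li and A.~Scaglione, ``Convergence and applications of a gossip-based Gauss-Newton algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~21, pp. 5231--5246, 2013.

\bibitem{Minot}
A.~Minot, Y.~M. Lu, and N.~Li, ``A distributed Gauss-Newton method for power system state estimation,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~5, pp. 3804--3815, 2016.

\bibitem{Wu}
M.~Wu, N.~Xiong, and L.~Tan, ``Convergence analysis of a cooperative diffusion Gauss-Newton strategy,'' arXiv:1811.12806, 2018.

\bibitem{NRC}
D.~Varagnolo, F.~Zanella, A.~Cenedese, G.~Pillonetto, and L.~Schenato, ``Newton-Raphson consensus for distributed convex optimization,'' arXiv:1511.01509, 2015.

\bibitem{GIANT}
S.~Das, L.~Schenato, and S.~Dey, ``On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm,'' arXiv:2602.14830, 2026.

\bibitem{Daneshmand}
A.~Daneshmand, G.~Scutari, P.~Dvurechensky, and A.~Gasnikov, ``Newton method over networks is fast up to the statistical precision,'' arXiv:2102.06780, 2021.

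\bibitem{Liu}
H.~Liu, J.~Zhang, A.~M.-C. So, and Q.~Ling, ``A communication-efficient decentralized Newton's method with provably faster convergence,'' arXiv:2210.00184, 2022.

\bibitem{Hu}
W.~Hu, P.~Xie, Y.-X. Yuan, and L.~Zhang, ``Distributed gradient-regularized Newton method: Scheduled consensus and $O(\varepsilon^{-1})$ global iteration complexity,'' arXiv:2605.19396, 2026.

\bibitem{NIDS}
Z.~Li, W.~Shi, and M.~Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' arXiv:1704.07807, 2017.

\bibitem{Tian}
Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.

\bibitem{Zhu}
M.~Zhu and S.~Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol.~46, no.~2, pp. 322--329, 2010.

\bibitem{Lessard}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp. 57--95, 2016.

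\end{thebibliography}

\end{document}
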